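\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\cN{\mathcal{N}}\def\cC{\mathcal{C}}\def\cH{\mathcal{H}}\def\cB{\mathcal{B}}
\def\bR{\mathbb{R}}\def\bT{\mathbb{T}}\def\ii{\mathrm{i}}
\def\mA{\mathbf{A}}\def\mB{\mathbf{B}}\def\mC{\mathbf{C}}

\begin{document}
\title{Biased min-consensus with higher-order linear agents: an exact robustness criterion and graph-independent margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed biased min-consensus protocol (DBMC) computes shortest path distances, and its stability theory rests on the order-preserving dynamics of first-order agents. This paper treats identical stable linear agents of any order with unit DC gain. Let $\nu$ be the area of the negative part of their impulse response. We prove that the protocol obeys an input-to-state stability estimate on every graph, for every bounded relative variation of the edge weights, if and only if $\nu=0$. If $\nu>0$, weights varying by any factor above $1+2/\nu$ can make the estimates unbounded on an undirected star. Conversely, for small $\nu$, every factor up to $c/(\nu\ln^4(1/\nu))$ is tolerated on all directed graphs and from all initial states. Here $c$ and the required smallness depend only on an upper envelope and a local lower bound for the impulse response. The proof replaces the comparison principle by a cone of signals that is preserved by both the minimum and the agent. For second-order agents and constant weights, convergence on all directed graphs holds for damping ratios slightly below $1$ and fails slightly above $1/\sqrt2$. Designs for agents with actuator dynamics and for convergence in a pre-specified time follow.
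\end{abstract}

\begin{IEEEkeywords}
Biased Min-consensus, the Shortest Path Problem, Higher-order Agents, External Positivity, Input-to-state Stability
\end{IEEEkeywords}

\section{Introduction}
The distributed biased min-consensus protocol (DBMC) of Zhang and Li \cite{ZL} turns a consensus rule into a shortest path solver. Every node adds the edge weights to the estimates of its neighbors and moves toward the smallest sum. The protocol is globally asymptotically stable \cite{ZL}, and exponentially stable from overestimates \cite{MY}. Mo and Wang \cite{MW} designed gains that achieve convergence in a pre-specified time, and studied input-to-state stability (ISS) when the weights vary between positive bounds. Later work covers early termination under disturbances \cite{HZM}, and prescribed-time convergence for general path costs on directed graphs without overestimation \cite{MQD}. Robustness of the discrete-time iteration is treated in \cite{MDB,MBD}.

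All these results concern first-order agents, for which raising an input can never lower an estimate. This property may be lost once inertia, an actuator or a filter lies between the minimum and the value that the neighbors see. The design of a second or higher-order DBMC is posed as a research direction in \cite{MW}. Higher-order min-consensus protocols exist \cite{ZL2,SSS}, but they seek agreement and do not compute distances. The difficulty is a global one. If shortest paths are unique, then near its equilibrium DBMC is a cascade, which is stable for every stable agent. Away from equilibrium, the minimum selects the lowest of many oscillating signals. Each hop may thus collect a new undershoot, and the cycles of the graph supply arbitrarily many hops.

For linear interconnections, frequency-domain tests decide stability \cite{FM}, and higher-order consensus can be lost as the network grows \cite{TBS}. Bounds that are uniform in the network size are the subject of string stability \cite{SH} and scalable ISS \cite{BK}. Bellman iterations that do not preserve order appear in accelerated value iteration \cite{GG}, where costs are discounted, and in numerical schemes \cite{BC}, where the mesh size tends to zero. We know of no earlier result that decides which higher-order agents can run DBMC on all graphs.

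This paper considers identical stable linear agents with unit DC gain and impulse response $h$. We study the margin $\rho^*$, the supremum of the factors by which edge weights may vary while an ISS estimate holds uniformly over all graphs. Let $\nu$ be the area of the negative part of $h$. The contributions are as follows.
\begin{itemize}
\item The margin is infinite exactly when the agent is externally positive, that is, $h\ge0$. Otherwise $\rho^*\le1+2/\nu$, and beyond this factor the estimates can diverge on an undirected graph.
\item This bound is sharp up to a factor of order $\ln^4(1/\nu)$ as $\nu\to0$, within any class of agents with a common envelope and a common local lower bound on $h$. In particular, agents that overshoot slightly still compute the exact distances on every graph with constant weights. This is the main technical result.
\item For second-order agents near critical damping, the margin is the reciprocal of the overshoot, up to logarithmic factors. For all damping ratios below some number larger than $1/\sqrt2$, there are directed graphs with constant weights on which DBMC oscillates forever. Thus for constant weights external positivity is not necessary, and the string stability condition $\sup_\omega|H(\ii\omega)|\le1$ on the transfer function is not sufficient.
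\end{itemize}

Section \ref{sec:pre} states the problem. Section \ref{sec:margin} estimates the margin, and Section \ref{sec:second} treats second-order agents. Section \ref{sec:design} gives two design examples, and Section \ref{sec:con} concludes. The lemmas are proved in the Appendix.

\section{Preliminary knowledge}\label{sec:pre}
Let $G=(V,E)$ be a finite directed graph without self-loops. Node $i$ listens to the nodes $j\in\cN(i)$ through edges of nominal weight $w_{ij}>0$. Undirected graphs are a special case. The set of sources is $S$, with $\emptyset\ne S\subsetneq V$, and throughout the paper every node has a path to $S$. The distances to $S$ obey
\begin{equation}\label{eq:bellman}
d_i=\begin{cases}0,&i\in S\\ \min_{j\in\cN(i)}\{d_j+w_{ij}\},&i\notin S.\end{cases}
\end{equation}
A minimizing $j$ is a true parent of $i$. We write $d_{\max}$ for the largest distance and $w_{\min}$ for the smallest nominal weight.

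In higher-order DBMC, the sources keep $x_i\equiv0$, and each $i\notin S$ has a state $z_i\in\bR^m$ and a scalar estimate $x_i$ with
\begin{equation}\label{eq:protocol}
\begin{aligned}
\dot z_i&=\mA z_i+\mB u_i,\qquad x_i=\mC z_i,\\
u_i(t)&=\min_{j\in\cN(i)}\{x_j(t)+w_{ij}(t)\}.
\end{aligned}
\end{equation}
The weights $w_{ij}(t)$ are continuous. They have \emph{ratio} $r\ge1$ if
\begin{equation}\label{eq:ratio}
w_{ij}\le w_{ij}(t)\le rw_{ij},\quad\forall t\ge0.
\end{equation}
Weights that stay between two positive constants, as in \cite{MW}, have a finite ratio when their infima are taken as nominal. The vector field in (\ref{eq:protocol}) is globally Lipschitz in the state, so solutions are unique and exist for all $t\ge0$.

Let $H(s)=\mC(sI-\mA)^{-1}\mB$. Let $h(t)=\mC e^{\mA t}\mB$ for $t\ge0$, and $h(t)=0$ for $t<0$. The original DBMC has $H(s)=\eta/(s+\eta)$. The following assumption is in force throughout. For a minimal realization it is needed already for one node attached to a source.
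\begin{assumption}\label{ass:main}
$\mA$ is Hurwitz and $H(0)=\int h=1$.
\end{assumption}
For constant weights the equilibrium is $z_i^*=-\mA^{-1}\mB d_i$. Put $e_0=\max_{i\notin S}|z_i(0)-z_i^*|$. We write $f_\pm=\max\{\pm f,0\}$, denote convolution on $\bR$ by $*$, and denote convolution powers by $h^{*k}$.
\begin{definition}\label{def:margin}
The agent \emph{tolerates} $\rho\ge1$ if there are $C_0,\lambda>0$, depending only on the agent and $\rho$, with the following property. For every graph, all weights of ratio $r\le\rho$, all initial states, all $i\in V$ and $t\ge0$,
\begin{equation}\label{eq:iss}
|x_i(t)-d_i|\le C_0(r-1)d_i+C_0e_0e^{-\lambda(t-T)_+},
\end{equation}
where $T=C_0(e_0+d_{\max})/w_{\min}$. The \emph{margin} $\rho^*$ is the supremum of the tolerated ratios, or $0$ if there is none.
\end{definition}
\begin{remark}
With $r=1$, (\ref{eq:iss}) gives global convergence to the exact distances. The waiting time $T$ accounts for underestimates, which rise only by the edge weights they accumulate, as in the first-order case \cite{MDB}. Rescaling time does not change $\rho^*$.
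\end{remark}
We measure the failure of external positivity by
\begin{equation}\label{eq:nu}
\nu=\int_0^\infty h_-(t)\,dt,\qquad\epsilon=\int_0^\infty(1+t)^4h_-(t)\,dt.
\end{equation}
\begin{definition}
For $a\ge1$, the agent is \emph{$a$-regular} if $|h(t)|\le ae^{-t/a}$ for $t\ge0$, and $h\ge1/a$ on an interval of length $1/a$.
\end{definition}
Every agent obeying Assumption \ref{ass:main} is $a$-regular for some $a$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $a$, while $C_0$ may also depend on the agent, $\rho$ and $\lambda$. Their values may change from line to line. None depends on the graph.

Finally, we need a local supremum and its norm:
\[
f^\sharp(t)=\operatorname*{ess\,sup}_{|s|<1}f_+(t+s),\qquad\|f\|_W=\big\||f|^\sharp\big\|_1.
\]
The functions with $\|f\|_W<\infty$ form a Banach space $W$, the Wiener amalgam space, whose norm dominates the $L^1$ and $L^\infty$ norms. The map $f\mapsto f^\sharp$ is sublinear, that is, subadditive and positively homogeneous. Directly from the definitions,
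\begin{equation}\label{eq:W}
\begin{gathered}
\|f*g\|_W\le\|f\|_1\|g\|_W,\qquad\|f^\sharp\|_W\le3\|f_+\|_W,\\
|f^\sharp-g^\sharp|\le|f-g|^\sharp,\quad(f*g)^\sharp\le f^\sharp*g\ \text{ if }g\ge0.
\end{gathered}
\end{equation}
Inequalities between functions hold almost everywhere.

\section{The robustness margin of higher-order DBMC}\label{sec:margin}
\subsection{Divergence on a star}
A temporary increase of a weight makes the estimate of an agent with $\nu>0$ dip at a later time. A node with many neighbors can be made to see such a dip at every instant.
\begin{theorem}\label{th:star}
Suppose $\nu>0$ and $\rho>1+2/\nu$. There is an undirected star with one source, and symmetric weights with values in $[1,\rho]$, such that every solution of (\ref{eq:protocol}) obeys
\[
\liminf_{t\to\infty}\ \min_{i\in V}x_i(t)=-\infty.
\]
\end{theorem}
\begin{proof}
Choose $\delta>0$ with $(\rho-1)\nu>2+2\delta$. By approximating the indicator of $\{t:h(-t)<0\}$, we find a continuous function with values in $[0,\rho-1]$ and compact support in $(-\infty,0)$ whose convolution with $h$ is below $-2-2\delta$ at time $0$. Repeat it with a sufficiently long period $P$. This gives a continuous periodic $q$ with values in $[0,\rho-1]$, $q(0)=0$ and $(h*q)(0)<-2-2\delta$. By continuity, $h*q+q\le-2-2\delta$ on $[0,P/N]$ for some integer $N$. With $q_k(t)=q(t-kP/N)$, we get
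\begin{equation}\label{eq:dip}
\min_{1\le k\le N}\{h*q_k+q_k\}\le-2-2\delta\quad\text{on }\bR.
\end{equation}

The star has center $o$, and its leaves are $0,1,\dots,N$ and the source. The edge to leaf $0$ has weight $1$, the edge to leaf $k\ge1$ has weight $1+q_k(t)$, and the edge to the source has weight $1$. Since $u_k-u_0=q_k$ and $\mA$ is Hurwitz, $x_k-x_0-h*q_k\to0$. Hence (\ref{eq:dip}) gives $u_o\le x_0-1-\delta$ for all large $t$, while $u_0=x_o+1$. By Assumption \ref{ass:main}, the scalar $y=-\mC\mA^{-1}(z_o+z_0)$ obeys
\[
\dot y=u_o-x_o+u_0-x_0\le-\delta
\]
for all large $t$. So $y\to-\infty$. If all estimates were bounded below, then $u_o\le1$ would be bounded. So would be $z_o$, $u_0$ and $z_0$, in this order, which is a contradiction.
\end{proof}
\begin{remark}
The proof works for any constant weight $L>0$ on the source edge. It therefore also limits the variant in \cite{MW} that replaces $x_j$ by $|x_j|$. That variant agrees with (\ref{eq:protocol}) while all estimates are nonnegative. So some estimate is negative at arbitrarily late times, although all non-source distances are at least $L$.
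\end{remark}

\subsection{An invariant cone}
When $h\ge0$, the nonnegative signals form a cone that is preserved by the minimum and by convolution with $h$. This is the basis of comparison arguments. We now construct a smaller cone with both properties when $h$ changes sign.

The first step compares $h$ with a probability density that has the same moments up to order three. Their difference decays quickly along a chain of agents. The estimate follows the Fourier method used for convolution powers of difference schemes \cite{Th}.
\begin{lemma}\label{le:decay}
Suppose the agent is $a$-regular and $\epsilon\le c$, with $c$ small enough. Then $|H(\ii\omega)|<1$ for $\omega\ne0$. Moreover, there is a probability density $p$, with mean $\mu=-H'(0)>0$ and variance $\sigma^2\in[c,C]$, such that $\Delta=p-h$ and $\Delta_k=h^{*k}*\Delta$ obey
\begin{equation}\label{eq:decay}
\|\Delta_-\|_W\le C\epsilon,\qquad\|\Delta_k\|_1\le\frac{C\epsilon}{(k+1)^2},\quad k\ge0.
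\end{equation}
\end{lemma}
The second step provides averaging kernels whose masses grow slowly enough to be summed against (\ref{eq:decay}).
\begin{lemma}\label{le:Q}
For $p$ in Lemma \ref{le:decay}, there are functions $Q_k\ge0$, $k\ge0$, with $\|Q_k\|_1\le C(k+1)^{3/4}$ and
\begin{equation}\label{eq:Q}
p*Q_0\ge1\text{ on }[-1,1],\qquad p*Q_{k+1}\ge Q_k\text{ on }\bR.
\end{equation}
\end{lemma}
For $g\in L^\infty(\bR)$, define
\begin{equation}\label{eq:Gamma}
\Gamma g=\sum_{k\ge0}Q_k*(\Delta_k*g)^\sharp.
\end{equation}
The $k$-th term covers the loss caused by using $h$ in place of $p$ after $k$ further hops. As a result, the inequality $g\ge\Gamma g$ survives convolution with $h$. It need not survive a minimum, because $\Gamma$ does not preserve order. We repair this by a change of variable $g=v-K*v$, which commutes with $h$, and set
\begin{equation}\label{eq:cone}
\begin{aligned}
Fv&=K*v+\Gamma(v-K*v),\\
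\cC&=\{v\in L^\infty(\bR):v\ge Fv\}.
\end{aligned}
\end{equation}
The kernel $K\ge0$ is chosen so that $F$ does preserve order. This use of an order-preserving sublinear operator is modeled on the extremal operators of nonlocal elliptic equations \cite{CS}.
\begin{lemma}\label{le:cone}
Suppose the agent is $a$-regular and $\epsilon\le c$, with $c$ small enough. There is $K\ge0$, with $\kappa=\int K\le\min\{C\epsilon,1/2\}$, for which $\cC$ is a convex cone with the following properties.
\begin{itemize}
\item[(C1)] Every $v\in\cC$ is nonnegative.
\item[(C2)] If $v,v'\in\cC$, then $\min\{v,v'\}\in\cC$ and $h*v\in\cC$.
\item[(C3)] If $\kappa b\le v\le b$ for a constant $b\ge0$, then $v\in\cC$. In particular, $v+L\in\cC$ for every bounded $v$ and every constant $L\ge3\|v\|_\infty$.
\item[(C4)] For every nonnegative $\psi\in W$ there is $\varphi\in W$, with $\|\varphi-\psi\|_W\le C\epsilon\|\psi\|_W$, such that $\varphi+f\in\cC$ whenever $|f|\le\psi$.
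\end{itemize}
\end{lemma}
Property (C3) will handle the weights, and (C4) the initial states.

\subsection{Stability on every graph}
\begin{theorem}\label{th:main}
For every $a\ge1$ there are $c,C>0$ such that an $a$-regular agent tolerates every $\rho\ge1$ with $\rho\epsilon\le c$. More precisely, let $\lambda>0$ be such that $\mA+\lambda I$ is Hurwitz. Then for every graph, all weights of ratio $r\le\rho$ and all initial states, the distance from $x_i(t)$ to the interval $[d_i,rd_i]$ is at most
\begin{equation}\label{eq:main}
C\epsilon(r-1)d_i+C_0e_0e^{-\lambda(t-T)_+},
\end{equation}
with $T$ as in Definition \ref{def:margin}.
\end{theorem}
The interval cannot be reduced, since the weights may be constant at either end of (\ref{eq:ratio}).
\begin{proof}
Take $c$ so small that Lemma \ref{le:cone} applies and $\kappa\rho\le1/2$. Put $\theta=(1-\kappa r)/(1-\kappa)\in[1/2,1]$. Then
\begin{equation}\label{eq:theta}
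1-\theta=\kappa(r-\theta),\qquad r-\theta=\frac{r-1}{1-\kappa}.
\end{equation}
For $t<0$ set $u_i=x_i=d_i$ and $w_{ij}(t)=w_{ij}$. For sources set $u_i\equiv0$. Let $v_i=u_i-\theta d_i$. On all of $\bR$,
\begin{align}
x_i-\theta d_i&=h*v_i+\tau_i,\label{eq:x}\\
v_i&=\min_{j\in\cN(i)}\{h*v_j+\tau_j+b_{ij}\},\quad i\notin S.\label{eq:v}
\end{align}
Here $\tau_i(t)=\mC e^{\mA t}(z_i(0)-z_i^*)$ for $t\ge0$ and $i\notin S$, $\tau_i=0$ otherwise, and
\[
b_{ij}(t)=\big(w_{ij}(t)-\theta w_{ij}\big)+\theta(w_{ij}+d_j-d_i).
\]
The first term of $b_{ij}$ lies in $\cC$ by (\ref{eq:theta}) and (C3). The second is a nonnegative constant by (\ref{eq:bellman}), and vanishes for a true parent. Thus $b_{ij}\in\cC$. Also, $|\tau_i|\le\psi:=Me^{-\lambda t}1_{t\ge0}$ with $M=C_0e_0$.

\emph{Step 1: a lower bound.} Let $\varphi$ be given by (C4) for this $\psi$. By Lemma \ref{le:decay} and the maximum modulus principle, the only pole of $H/(1-H)$ in the closed right half-plane is a simple pole at $0$. Its causal impulse response $U$ is therefore bounded, and $U=h+h*U$. Add a constant to $\varphi+U*\varphi$ as in (C3). We obtain $\Phi$ with
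\begin{equation}\label{eq:Phi}
\Phi\in\cC,\qquad\Phi=h*\Phi+\varphi,\qquad\|\Phi\|_\infty\le C_0M.
\end{equation}
Let $v_i^k$ be the Picard iterates of (\ref{eq:v}), starting from $v_i^0=(1-\theta)d_i$, with $v_i^k=0$ for sources. They are bounded and agree with $v_i$ for $t<0$. They converge to $v_i$ uniformly on bounded time intervals, since
\[
\max_i|v_i^{k+1}-v_i|(t)\le a\int_0^t\max_i|v_i^k-v_i|(s)\,ds.
\]
For $i\notin S$, (\ref{eq:Phi}) gives
\[
v_i^{k+1}+\Phi=\min_{j}\big\{h*(v_j^k+\Phi)+(\varphi+\tau_j)+b_{ij}\big\}.
\]
By induction and (C2), $v_i^k+\Phi\in\cC$ for all $i$ and $k$. Using (C1), (C2) and passing to the limit,
\begin{equation}\label{eq:lower}
v_i+\Phi\ge0,\qquad h*(v_i+\Phi)\ge0.
\end{equation}
Equation (\ref{eq:v}) bounds $v_i$ from above once $v_j$ is bounded for a true parent $j$. Hence every $v_i$ is bounded.

\emph{Step 2: an upper bound.} Apply (C4) to $|h|$ and call the result $\bar h$. Then $\bar h\in\cC$, $\bar h\ge h$ and $\int\bar h\le1+C\epsilon$. By (C1) and (C2), $h^{*k}*\bar h\ge0$ for all $k\ge0$. Put $\vartheta=(r-\theta)\int\bar h$.

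Let $i=i_0,i_1,\dots,i_\ell\in S$ be a shortest path. Suppose bounded functions $y_0,\dots,y_\ell$ obey
\begin{equation}\label{eq:path}
y_k\le h*y_{k+1}+(r-\theta)w_{i_ki_{k+1}},\qquad y_\ell\le0.
\end{equation}
Convolving the $k$-th inequality with $h^{*k}*\bar h$ and summing yields
\begin{equation}\label{eq:path2}
\bar h*y_0\le\vartheta d_i.
\end{equation}
Since $\tau_j\le\varphi$, (\ref{eq:v}) and (\ref{eq:Phi}) show that $y_k=v_{i_k}-\Phi$ obeys (\ref{eq:path}). With (\ref{eq:lower}), this gives
\[
0\le h*(v_i+\Phi)\le\bar h*(v_i+\Phi)\le\vartheta d_i+C_0M.
\]
By (\ref{eq:x}),
\begin{equation}\label{eq:uniform}
\operatorname{dist}\big(x_i(t)-\theta d_i,[0,\vartheta d_i]\big)\le C_0M.
\end{equation}
Using a true parent in (\ref{eq:v}), we also obtain
\[
L:=3\max_i\|v_i\|_\infty\le C_0(M+d_{\max}).
\]

\emph{Step 3: decay.} We iterate (\ref{eq:v}) without the transients, starting from the solution itself. Let $\tilde v_i^0=v_i$, let $\tilde v_i^k=0$ for sources, and let
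\[
\tilde v_i^{k+1}=\min_{j\in\cN(i)}\{h*\tilde v_j^k+b_{ij}\},\quad i\notin S.
\]
Put $L_i^k=(L+\theta d_i-k\theta w_{\min})_+$. We claim that $\tilde v_i^k+L_i^k\in\cC$. For $k=0$ and for sources this is (C3). For $j\in\cN(i)$,
\[
L_i^{k+1}-L_j^k+\theta(w_{ij}+d_j-d_i)\ge0.
\]
Indeed, this is clear if $L_j^k=0$, and otherwise the left side is at least $\theta(w_{ij}-w_{\min})$. So $b_{ij}+L_i^{k+1}-L_j^k\in\cC$, and the claim follows by induction from (C2).

Let $n=\lceil(2L+d_{\max})/w_{\min}\rceil$. Then $L_i^n=0$, so $\tilde v_i^n\in\cC$. Every shortest path has at most $n$ edges, and $y_k=\tilde v_{i_k}^{n-k}$ obeys (\ref{eq:path}). Therefore
\[
0\le h*\tilde v_i^n\le\bar h*\tilde v_i^n\le\vartheta d_i.
\]
Let $\beta=1+\int|h(t)|e^{\lambda t}dt$. A minimum changes by no more than the largest change of its arguments. Hence, by induction, $|\tilde v_i^k-v_i|\le M\beta^ke^{-\lambda t}$ on $\bR$. Now (\ref{eq:x}) gives
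\begin{equation}\label{eq:late}
\operatorname{dist}\big(x_i(t)-\theta d_i,[0,\vartheta d_i]\big)\le M\beta^{n+1}e^{-\lambda t}.
\end{equation}
Since $d_{\max}\ge w_{\min}$, we have $\beta^{n+1}\le e^{\lambda T}$ for a suitable $C_0$. Finally, (\ref{eq:theta}) gives $\theta\ge1-C\epsilon(r-1)$ and $\theta+\vartheta\le r+C\epsilon(r-1)$. Using (\ref{eq:uniform}) for $t\le T$ and (\ref{eq:late}) for $t>T$ proves (\ref{eq:main}).
\end{proof}
The two theorems give an exact criterion and nearly matching bounds on the margin.
\begin{theorem}\label{th:criterion}
Under Assumption \ref{ass:main}, the following are equivalent.
\begin{enumerate}
\item $h(t)\ge0$ for all $t\ge0$.
\item The agent tolerates every ratio.
\item On every undirected star, for all symmetric weights that stay between two positive constants, (\ref{eq:protocol}) has a bounded solution.
\end{enumerate}
Moreover, for every $a\ge1$ there are $c,\nu_0>0$ such that all $a$-regular agents with $0<\nu\le\nu_0$ obey
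\begin{equation}\label{eq:law}
1<\frac{c}{\nu\ln^4(1/\nu)}\le\rho^*\le1+\frac2\nu.
\end{equation}
\end{theorem}
\begin{proof}
Theorem \ref{th:main} with $\epsilon=0$ shows that 1) implies 2). Bounded estimates give bounded inputs and states, so 2) implies 3). By Theorem \ref{th:star}, 3) implies 1). For (\ref{eq:law}), split the integral defining $\epsilon$ at $t=a\ln(1/\nu)$ and use $|h|\le ae^{-t/a}$ on the tail. This gives $\epsilon\le C\nu\ln^4(1/\nu)$ for $\nu\le1/e$. Now apply Theorems \ref{th:star} and \ref{th:main}.
\end{proof}

\section{Second-order agents}\label{sec:second}
Consider double integrators with position and velocity feedback. After rescaling time, the protocol reads
\begin{equation}\label{eq:second}
\ddot x_i+2\zeta\dot x_i+x_i=\min_{j\in\cN(i)}\{x_j+w_{ij}(t)\},\quad i\notin S,
\end{equation}
with damping ratio $\zeta>0$. This agent is externally positive exactly when $\zeta\ge1$. It obeys $\sup_\omega|H(\ii\omega)|\le1$ exactly when $\zeta\ge1/\sqrt2$. We show that neither value marks the limit of convergence for constant weights.

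To construct oscillations, we use the minimum to rebuild a waveform from shifted copies of a sharper one. Let $\bT=\bR/2\pi\mathbb{Z}$. For $\omega>0$ and an integer $N\ge4$, let $\cH_{N,\omega}$ multiply the $n$-th Fourier coefficient of a function on $\bT$ by $H(\ii n\omega)^N$. Then $(\cH_{N,\omega}u)(\omega t)$ is the periodic response of $N$ agents in series to $u(\omega t)$. Since $H$ is strictly proper, $\cH_{N,\omega}$ is bounded from $C(\bT)$ to $C^2(\bT)$.
\begin{definition}\label{def:sharp}
For $f,g\in C^2(\bT)$, we call $f$ \emph{sharper} than $g$ if $\min f<\min g$ and there is a closed arc $J\subsetneq\bT$ with
\[
\min_Jf''>\max g'',\qquad\inf_{\bT\setminus J}f-\min f>\max g-\min g.
\]
\end{definition}
This property persists under translations and small $C^2$ perturbations of $f$.
\begin{lemma}\label{le:periodic}
Consider any agent obeying Assumption \ref{ass:main}. Suppose $\cH_{N,\omega}g$ is sharper than $g$ for some $N\ge4$, $\omega>0$ and $g\in C^2(\bT)$. Then (\ref{eq:protocol}) has a nonconstant periodic solution on some directed graph with constant positive weights. The hypothesis holds whenever $\sup_\omega|H(\ii\omega)|>1$.
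\end{lemma}
\begin{theorem}\label{th:second}
Consider (\ref{eq:second}), and for $\zeta<1$ let $\varsigma=\exp(-\pi\zeta/\sqrt{1-\zeta^2})$ be its overshoot. There are absolute constants $c>0$ and $1/\sqrt2<\zeta_0\le\zeta_1<1$ such that:
\begin{enumerate}
\item If $\zeta\ge1$, then $\rho^*=\infty$.
\item If $\zeta_1\le\zeta<1$, then
\[
1<c(1-\zeta^2)^2/\varsigma\le\rho^*\le2/\varsigma.
\]
In particular, for constant weights the estimates converge to the distances on every graph and from every initial state.
\item If $0<\zeta<\zeta_0$, some directed graph with constant positive weights carries a nonconstant periodic solution.
\end{enumerate}
\end{theorem}
\begin{proof}
Claim 1) follows from Theorem \ref{th:criterion}.

For 2), let $\varpi=\sqrt{1-\zeta^2}$, so that $h(t)=e^{-\zeta t}\sin(\varpi t)/\varpi$. The integral of $h$ over $[n\pi/\varpi,(n+1)\pi/\varpi]$ is $(1+\varsigma)(-\varsigma)^n$. Hence $\nu=\varsigma/(1-\varsigma)$, and Theorem \ref{th:star} gives the upper bound. For $\zeta\in[1/2,1)$ we have $|h|\le te^{-t/2}$, and $h\ge e^{-1}\sin(1/2)$ on $[1/2,1]$. These agents are thus $a$-regular with a common $a$. Furthermore,
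\[
\epsilon\le2\sum_{n\text{ odd}}\Big(1+\frac{(n+1)\pi}{\varpi}\Big)^4\varsigma^n\le\frac{C\varsigma}{\varpi^4}.
\]
The right side tends to $0$ as $\zeta\to1$, so Theorem \ref{th:main} gives the lower bound.

For 3), Lemma \ref{le:periodic} covers $\zeta<1/\sqrt2$. Let $\zeta=1/\sqrt2$. A long chain of these agents amplifies no frequency, but it can focus a waveform by dispersion, as the Airy equation does \cite{BS}. For an integer $R\ge2$, put
\[
g(\phi)=-\sum_{n=1}^R\cos(n\phi+n^3),\qquad f(\phi)=-\sum_{n=1}^R\cos n\phi.
\]
Since $1/(2\pi)$ is irrational, Weyl's estimate for polynomial exponential sums \cite{We}, which is uniform in the lower-order coefficients, states that
\[
\sup_\phi\Big|\sum_{n=1}^Re^{\ii(n^3+n\phi)}\Big|=o(R).
\]
Thus $\|g\|_\infty=o(R)$ and, by partial summation, $\|g''\|_\infty=o(R^3)$.

On the other hand, $\min f=-R$, and $f''\ge R^3/6$ on $J=[-1/R,1/R]$. For $1/R\le|\phi|\le\pi/R$,
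\[
f(\phi)+R\ge\sum_{n=1}^R\Big(1-\cos\frac nR\Big)\ge R(1-\sin1)>\frac R7.
\]
For $\pi/R\le|\phi|\le\pi$, summing the geometric series gives $|f(\phi)|\le1/\sin(\pi/(2R))\le R/\sqrt2$. Hence $f$ is sharper than $g$ for large $R$. Fix such an $R$.

At $\zeta=1/\sqrt2$,
\[
\ln H(\ii\omega)=-\ii\sqrt2\,\omega-\ii\tfrac{\sqrt2}{3}\omega^3+O(\omega^4).
\]
Choose $\omega$ with $\sqrt2N\omega^3=3$ and let $N\to\infty$. Then $e^{\ii\sqrt2Nn\omega}H(\ii n\omega)^N\to e^{-\ii n^3}$ for every $|n|\le R$. So a translate of $\cH_{N,\omega}g$ tends to $f$ in $C^2$. Fix $N$ for which $\cH_{N,\omega}g$ is sharper than $g$. With $g,N,\omega$ fixed, this remains true for all $\zeta$ near $1/\sqrt2$, and Lemma \ref{le:periodic} applies.
\end{proof}

\section{Design examples}\label{sec:design}
\subsection{DBMC with actuator dynamics}
Suppose the command $\eta(u_i-x_i)$ of the original DBMC reaches $\dot x_i$ through a stable proper rational transfer function $P$ with $P(0)=1$. The agent is then a minimal realization of
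\begin{equation}\label{eq:act}
H(s)=\frac{\eta P(s)}{s+\eta P(s)}.
\end{equation}
If $P$ has a real positive zero, no gain makes this agent externally positive. A low gain nevertheless works on all graphs.
\begin{theorem}
There are $c,C,\eta_0>0$, depending only on $P$, such that for $0<\eta\le\eta_0$ the agent (\ref{eq:act}) obeys Assumption \ref{ass:main} and $\rho^*\ge c/\eta>1$. If $P$ has a real positive zero, then also $\rho^*\le C/\eta$.
\end{theorem}
\begin{proof}
As $\eta\to0$, $H$ has one simple real pole $s_\eta=-\eta+O(\eta^2)$, with residue $\eta+O(\eta^2)$. Its other poles tend to those of $P$. On a fixed contour around the latter in the open left half-plane, $H=O(\eta)$. Hence, for some $\alpha>0$ and uniformly in $t\ge0$,
\[
h(t)=(\eta+O(\eta^2))e^{s_\eta t}+O(\eta e^{-\alpha t}).
\]
The rescaled response $h(t/\eta)/\eta$ is therefore $a$-regular with $a$ independent of $\eta$, and has $\epsilon=O(\eta)$. Theorem \ref{th:main} gives the lower bound. If $P(s_0)=0$ with $s_0>0$, then $\int h(t)e^{-s_0t}dt=0$. So $\nu\ge\int h_+(t)e^{-s_0t}dt\ge c\eta$, because $h\ge\eta/2$ on a fixed interval for small $\eta$. Theorem \ref{th:star} gives the upper bound.
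\end{proof}

\subsection{Pre-specified finite time control of any order}
Let the non-source agents be chains of $m$ integrators, with control input $x_i^{(m)}$. We use the time scaling of prescribed-time control \cite{SWHK,MW}. For a deadline $T_s>0$ and $\gamma>0$, let $D=\frac{T_s-t}{\gamma}\frac{d}{dt}$. On $[0,T_s)$, obtain the control input by solving
\begin{equation}\label{eq:pt}
(D+1)^mx_i=\min_{j\in\cN(i)}\{x_j+w_{ij}\}
\end{equation}
for $x_i^{(m)}$. From $T_s$ on, set it to zero. Each node needs its own state and only the estimates of its neighbors.
\begin{theorem}
Suppose the weights are constant and $\gamma>m$. On every graph and from every initial state, $x_i(t)=d_i$ for all $t\ge T_s$, and the control inputs are continuous on $[0,\infty)$.
\end{theorem}
\begin{proof}
In the time $s=\gamma\ln(T_s/(T_s-t))$ we have $D=d/ds$. Thus (\ref{eq:pt}) is (\ref{eq:protocol}) with the nonnegative impulse response $s^{m-1}e^{-s}/(m-1)!$. Choose $\lambda\in(m/\gamma,1)$. By Theorem \ref{th:main}, all $x_i-d_i$, and hence all $u_i-d_i$, are $O(e^{-\lambda s})$. By (\ref{eq:pt}), so are $Dx_i,\dots,D^mx_i$. For $1\le k\le m$, the function $(T_s-t)^kx_i^{(k)}$ is a constant linear combination of $Dx_i,\dots,D^kx_i$. Hence $x_i^{(k)}=O((T_s-t)^{\gamma\lambda-k})\to0$ as $t\to T_s$. Each agent thus arrives at $d_i$ at rest, with vanishing input.
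\end{proof}

\section{Conclusions}\label{sec:con}
For identical stable linear agents with unit DC gain, DBMC tolerates every bounded relative variation of the edge weights on every graph exactly when the agents are externally positive. Among uniformly regular agents, a small negative area in the impulse response leaves a finite margin that is independent of the graph and equals the reciprocal of that area up to logarithmic factors. Three questions remain open. We do not know whether a logarithmic factor in (\ref{eq:law}) is needed. We have not computed $\zeta_0$ and $\zeta_1$, or shown that they can be taken equal. Finally, our periodic solutions use directed edges, and we do not know whether (\ref{eq:second}) can fail to converge on an undirected graph with constant weights.

\appendix
{\bf Proof of Lemma \ref{le:decay}:}
Let $I$ be an interval of length $1/a$ on which $h\ge1/a$. The envelope of $h$ forces $I\subset[0,2a\ln a]$. Let $\chi$ vanish outside $I$, and on $I$ be the polynomial of degree at most three with
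\[
\int t^l\chi(t)\,dt=-\int t^lh_-(t)\,dt,\qquad l=0,1,2,3.
\]
The Gram matrix of $1,t,t^2,t^3$ on $I$ has an inverse bounded in terms of $a$, so $|\chi|\le C\epsilon$. Put $p=h_++\chi$. For small $\epsilon$, $p\ge0$ everywhere and $p\ge1/(2a)$ on $I$. The function $\Delta=h_-+\chi$ has vanishing moments of orders $0$ to $3$, and obeys $\int(1+t)^4|\Delta|\le C\epsilon$ and $\Delta_-\le|\chi|$. This proves the claims on the mass, mean and variance of $p$, and the first bound in (\ref{eq:decay}).

Write $\hat f(\xi)=\int e^{-\ii\xi t}f(t)\,dt$. Taylor's formula gives
\[
|\hat\Delta|\le C\epsilon\min\{\xi^4,1\},\qquad|\hat\Delta'|\le C\epsilon\min\{|\xi|^3,1\}.
\]
The density $p$ is a mixture in which the uniform density on $I$ has weight $1/(2a^2)$. So $|\hat p|\le1-c\min\{\xi^2,1\}$. For small $\epsilon$ it follows that
\[
|H(\ii\xi)|\le|\hat p(\xi)|+|\hat\Delta(\xi)|\le e^{-c\min\{\xi^2,1\}}.
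\]
Let $g(\xi)=e^{\ii\mu\xi}H(\ii\xi)$. Then $\|g\|_2\le C$, and $|g'|\le C\min\{|\xi|,1\}$ because $g'(0)=0$. For $k\ge2$, let $f$ be the translate of $\Delta_k$ with $\hat f=g^k\hat\Delta$. On $|\xi|\le1$,
\[
|\hat f|\le C\epsilon\xi^4e^{-ck\xi^2},\qquad|\hat f'|\le C\epsilon(k|\xi|^5+|\xi|^3)e^{-ck\xi^2}.
\]
On $|\xi|>1$, both are at most $C\epsilon ke^{-ck}|g|$. Hence $\|\hat f\|_2^2\le C\epsilon^2k^{-9/2}$ and $\|\hat f'\|_2^2\le C\epsilon^2k^{-7/2}$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|f\|_1^2\le\int\frac{dt}{k+t^2}\int(k+t^2)|f|^2dt\le C\epsilon^2k^{-4}.
\]
The cases $k=0,1$ follow from $\|\Delta\|_1\le C\epsilon$.\hfill$\square$

{\bf Proof of Lemma \ref{le:Q}:}
Let $q=\exp((1+\sigma^{-2})/4)$ and
\[
Q_k(t)=q(k+1)^{1/4}\exp\Big(-\frac{(t+(k+1)\mu)^2}{4\sigma^2(k+1)}\Big).
\]
The bound on $\|Q_k\|_1$ is immediate. Jensen's inequality for the density $p$ gives
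\[
(p*Q_k)(t)\ge q(k+1)^{1/4}\exp\Big(-\frac{(t+k\mu)^2+\sigma^2}{4\sigma^2(k+1)}\Big).
\]
For $k=0$ and $|t|\le1$ the right side is at least $1$. For $k\ge1$ it is at least $Q_{k-1}(t)$, because $(k+1)e^{-1/(k+1)}\ge k$.\hfill$\square$

{\bf Proof of Lemma \ref{le:cone}:}
By Lemmas \ref{le:decay} and \ref{le:Q},
\[
\delta:=\sum_{k\ge0}\|Q_k\|_1\|\Delta_k\|_1\le C\epsilon\sum_{k\ge0}(k+1)^{-5/4}\le C\epsilon.
\]
Thus (\ref{eq:Gamma}) converges uniformly for bounded $g$. The operator $\Gamma$ is sublinear, and it vanishes on constants because $\int\Delta_k=0$. By (\ref{eq:W}), it is Lipschitz on $W$ with constant $3\delta$.

\emph{Choice of $K$.} We solve in $W$ the equation
\begin{equation}\label{eq:K}
K=\sum_{k\ge0}Q_k*(\Delta_k*K-\Delta_k)^\sharp.
\end{equation}
By (\ref{eq:W}), the right side is Lipschitz in $K$ with constant $3\delta$. At $K=0$ its norm is at most
\[
3\|Q_0\|_1\|\Delta_-\|_W+3\sum_{k\ge1}\|Q_k\|_1\|\Delta_{k-1}\|_1\|h\|_W\le C\epsilon.
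\]
For small $\epsilon$, the contraction principle gives a solution with $\|K\|_W\le C\epsilon\le1/2$. It is nonnegative by (\ref{eq:K}).

\emph{$F$ preserves order.} The operator $F$ in (\ref{eq:cone}) is sublinear, so $\cC$ is a convex cone. For bounded $f\ge0$, the last inequality in (\ref{eq:W}) and (\ref{eq:K}) give
\begin{align*}
\Gamma(K*f-f)&=\sum_{k\ge0}Q_k*\big((\Delta_k*K-\Delta_k)*f\big)^\sharp\\
&\le K*f.
\end{align*}
This says that $F(-f)\le0$. Hence $F(v-f)\le Fv+F(-f)\le Fv$. Note also that $Fb=\kappa b$ for every real constant $b$.

\emph{(C1).} Let $v\in\cC$ have essential infimum $b$. Then $v\ge Fv\ge Fb=\kappa b$. So $b\ge\kappa b$, which gives $b\ge0$.

\emph{(C2).} For $v,v'\in\cC$,
\[
F\min\{v,v'\}\le\min\{Fv,Fv'\}\le\min\{v,v'\}.
\]
Next let $g=v-K*v$, so that $v\in\cC$ means $g\ge\Gamma g$. We must show that $h*g\ge\Gamma(h*g)$. The function $\Delta*g$ is continuous, so $(\Delta*g)^\sharp(t-s)\ge(\Delta*g)_+(t)$ for $|s|<1$. The two parts of (\ref{eq:Q}) now give
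\begin{align*}
p*\Gamma g&=\sum_{k\ge0}(p*Q_k)*(\Delta_k*g)^\sharp\\
&\ge\Delta*g+\sum_{k\ge0}Q_k*(\Delta_{k+1}*g)^\sharp\\
&=\Delta*g+\Gamma(h*g).
\end{align*}
Since $p\ge0$, it follows that
\[
h*g=p*g-\Delta*g\ge p*\Gamma g-\Delta*g\ge\Gamma(h*g).
\]

\emph{(C3).} If $\kappa b\le v\le b$, then $Fv\le Fb=\kappa b\le v$. For the second statement, apply this to $v+L$ with $b=L+\|v\|_\infty$ and use $\kappa\le1/2$.

\emph{(C4).} On $W$, the operator $F$ has Lipschitz constant at most $\kappa+3\delta(1+\kappa)\le C\epsilon$, and $F0=0$. So for small $\epsilon$ the equation $\varphi=\psi+F(\varphi+\psi)$ has a solution with $\|\varphi-\psi\|_W\le C\epsilon\|\psi\|_W$. If $|f|\le\psi$, then
\[
\varphi+f\ge\varphi-\psi=F(\varphi+\psi)\ge F(\varphi+f),
\]
so $\varphi+f\in\cC$.\hfill$\square$

{\bf Proof of Lemma \ref{le:periodic}:}
Write $\cH=\cH_{N,\omega}$ and $\cB=\{u\in C(\bT):\|u-g\|_\infty\le\delta\}$. Take $\delta>0$ so small that for every $u\in\cB$, the function $f=\cH u$ is sharper than $g$ with the same arc $J$, and $\min f\le\min g-\delta$. For such $f$, define
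\[
b_f(s)=\max_\phi\{g(\phi)-f(\phi+s)\}.
\]
Taking $\phi+s$ to be a minimizer of $f$ shows that $b_f\ge\delta$. We claim that
\begin{equation}\label{eq:env}
\min_s\{f(\phi+s)+b_f(s)\}=g(\phi),\quad\forall\phi.
\end{equation}
The left side is at least $g(\phi)$ by definition. For fixed $s$, Definition \ref{def:sharp} shows that $y\mapsto f(y)-g(y-s)$ attains its minimum only in $J$, and is strictly convex there. Its minimizer $y(s)$ is therefore unique, and hence continuous in $s$. Identify $J$ with a real interval. Then $y(s)$ is bounded, so $s\mapsto y(s)-s$ maps $\bR$ onto $\bR$. When $y(s)-s=\phi$, we have $f(\phi+s)+b_f(s)=g(\phi)$. This proves (\ref{eq:env}).

The functions $f$ and $b_f$ are Lipschitz, uniformly in $u\in\cB$. Let $s_k=2\pi k/n$ for $k\in\mathbb{Z}_n$. If $n$ is large, (\ref{eq:env}) shows that
\[
\Psi(u)=\min_k\{f(\cdot+s_k)+b_f(s_k)\},\qquad f=\cH u,
\]
maps $\cB$ into itself. The map $\Psi$ is continuous, and its range is uniformly Lipschitz, hence precompact. By Schauder's theorem it has a fixed point $u$. Fix this $u$ and $f=\cH u$.

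The graph has one source and the nodes $(k,l)$, with $k\in\mathbb{Z}_n$ and $1\le l\le N$. For $l\ge2$, node $(k,l)$ listens only to $(k,l-1)$, with weight $\delta/N$. Node $(k,1)$ listens to each $(k+k',N)$, with weight $b_f(s_{k'})-(N-1)\delta/N>0$. It also listens to the source, with weight $\|u\|_\infty+1$.

Drive each node $(k,1)$ with the input $u(\omega t+s_k)$, and put its chain in the periodic steady state. Node $(k,N)$ then has the estimate $f(\omega t+s_k)+(N-1)\delta/N$. The minimum formed by node $(k,1)$ is thus $\Psi(u)(\omega t+s_k)$, which is the input we assumed. This is a periodic solution of (\ref{eq:protocol}), and it is nonconstant because $f$ is.

Finally, suppose $|H(\ii\omega)|>1$ for some $\omega>0$. Take $g=-\cos\phi$ and $N\ge4$ with $R=|H(\ii\omega)|^N>4$. Then $\cH g$ is a translate of $-R\cos\phi$, which is sharper than $g$ with $J=[-\pi/3,\pi/3]$.\hfill$\square$
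\end{document}
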